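# A SHORT PROOF OF ZWANZIG'S THEOREMS ON LOCAL LINEAR ESTIMATION WITH ERRORS IN THE VARIABLES

Claude

*Autonomous unpublished manuscript*

Zwanzig (2007) studied two local linear estimators with deconvolution weights, assuming normal measurement errors, a uniform design and a regression function with Lipschitz second derivative. We derive their limits at an interior point from one recursion, and improve the error bound from $(\log n)^{-1/2}$ to $(\log n)^{-1}$. For the total least squares estimator the slope of the regression function at that point is assumed nonzero. An example shows that this estimator can otherwise diverge.

*Mathematics Subject Classifications*: 62G08, 62G05, 62G20

*Key words and phrases*: deconvolution kernel, local linear estimator, measurement error, total least squares, Stein's identity.

## 1. Introduction

When the design points of a regression are observed with noise, ordinary kernel weights no longer localize correctly. The deconvolution kernels of Carroll and Hall [1] and Stefanski and Carroll [5] repair this on average. Fan and Truong [3] used them to fit a local constant.

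Zwanzig [8] used the same weights to fit a line, either by naive least squares or by total least squares. For normal errors and a uniform design, the two theorems of [8] state that both fits estimate the value of the regression function, and that only the naive fit estimates its slope.

Delaigle, Fan and Carroll [2] and Huang and Zhou [4] later constructed local polynomial estimators for general designs. Their estimators differ from those of [8], and we know of no other proof of Zwanzig's theorems.

The proof in [8] rests on three lemmas with fourteen assertions in all. It compares the weighted sums, one by one, with ordinary kernel estimators built from the unobserved design points. Several steps are referred to the report [7], which we have not consulted. The proof below avoids this comparison and treats all the sums together, using two observations.

- A factor $x_i-x$ in a weighted sum acts on the integrand of its expectation as the operator $t-\sigma^2\,d/dt$, up to a small boundary term.
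- Once these factors are removed, the kernel evaluates the integrand at one point, up to a Taylor remainder.

No result from the theory of kernel estimators is needed. The first observation is a form of Stein's Gaussian integration by parts [6], and the operator is the classical raising operator of the Hermite polynomials. Our recursion (17) replaces the identities (17) and (18) of [8], which are found there by separate Fourier calculations. The limits themselves are Zwanzig's.

The theorem on the naive estimator is proved in full. The printed statement of the theorem on total least squares omits two hypotheses on which its proof in [8] relies. It cites only conditions (1)–(3), although the uniform design (4) and the smoothness (5) are used. It also attaches $g'(x)\ne0$ only to the first assertion, although the second is deduced from the first. We include both hypotheses. The examples at the end of Section 4 show that the theorem is false without $g'(x)\neq0$, and false without (4).

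## 2. The model and methods

We observe $(x_i,y_i)$, $i=1,\dots,n$, where

$$y_i=g(\xi_i)+\varepsilon_i,\tag{1}$$

$$x_i=\xi_i+\delta_i.\tag{2}$$

All the variables $\xi_i,\delta_i,\varepsilon_i$ are independent, with $E\varepsilon_i=0$, $E\varepsilon_i^2=\sigma^2>0$ and $\sup_iE\varepsilon_i^4<\infty$. Moreover

$$\delta_i\sim N(0,\sigma^2),\tag{3}$$

$$\xi_i\sim U[0,1],\tag{4}$$

$$g\in C^2[0,1],\qquad g''\text{ is Lipschitz}.\tag{5}$$

A point $x\in(0,1)$ is fixed throughout.

The kernel $K$ is continuously differentiable and satisfies, for some $b>0$,

$$\int K(u)\,du=1,\qquad K(u)=K(-u),\tag{6}$$

$$\Phi_K(s)=\int e^{\mathrm isu}K(u)\,du=0\quad\text{for }|s|>b,\tag{7}$$

$$\sup_u\,u^4\bigl(|K(u)|+|K'(u)|\bigr)<\infty.\tag{8}$$

Every kernel admitted in [8] has these properties. The bandwidth is

$$h=C(\log n)^{-1/2},\qquad C>\sigma b,\tag{9}$$

which makes explicit the requirement in [8] that $C$ be large.

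The rescaled deconvolution kernel, which is $h^{-1}K_h^*(u/h)$ in the notation of [8], is the real function

$$W(u)=\frac1{2\pi}\int e^{-\mathrm isu+\sigma^2s^2/2}\,\Phi_K(hs)\,ds.\tag{10}$$

It gives the weights $w_i^*=W(x_i-x)/\sum_rW(x_r-x)$. Put

$$\overline x^*=\sum_iw_i^*x_i,\qquad \overline y^*=\sum_iw_i^*y_i,\qquad m_{xy}^*=\sum_iw_i^*(x_i-\overline x^*)(y_i-\overline y^*),$$

and define $m_{xx}^*$ and $m_{yy}^*$ in the same way. The weights can be negative, and so can $m_{xx}^*$.

The **local naive estimator** is

$$\widehat g_{naive}(x)=\overline y^*-\widehat\beta_{1,naive}(\overline x^*-x),\qquad \widehat\beta_{1,naive}=\frac{m_{xy}^*}{m_{xx}^*}.\tag{11}$$

The **local total least squares estimator** is

$$\widehat g_{tls}(x)=\overline y^*-\widehat\beta_{1,tls}(\overline x^*-x),\qquad \widehat\beta_{1,tls}=\frac{m_{yy}^*-m_{xx}^*+\sqrt{(m_{yy}^*-m_{xx}^*)^2+4(m_{xy}^*)^2}}{2m_{xy}^*}.\tag{12}$$

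If a denominator vanishes, the estimator may be given any value. Under the hypotheses of the theorems, this event has probability tending to zero.

## 3. Main result

Both theorems are read off from the following relations, which are proved in Section 4:

$$\bigl(\overline x^*,\ \overline y^*\bigr)=\bigl(x,\ g(x)\bigr)+O_P(h^2),\tag{13}$$

$$\bigl(m_{xx}^*,\ m_{xy}^*,\ m_{yy}^*\bigr)=\sigma^2\bigl(-1,\ -g'(x),\ 1\bigr)+O_P(h^2).\tag{14}$$

We use the fact that a function which is smooth near the limit point preserves an error $O_P(h^2)$, since it is Lipschitz there.

**Theorem 1.** *Assume (1)–(9). Then*

1. $\widehat\beta_{1,naive}=g'(x)+O_P\bigl((\log n)^{-1}\bigr)$,
2. $\widehat g_{naive}(x)=g(x)+O_P\bigl((\log n)^{-1}\bigr)$.

*Proof.*

1. The quotient in (11) is smooth near the limit point in (14), where its value is $g'(x)$.
2. The slope is therefore $O_P(1)$. Insert (13) into (11). ∎

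**Theorem 2.** *Assume (1)–(9) and $g'(x)\neq0$. Then*

1. $\widehat\beta_{1,tls}=-\dfrac{1+\sqrt{1+g'(x)^2}}{g'(x)}+O_P\bigl((\log n)^{-1}\bigr)$,
2. $\widehat g_{tls}(x)=g(x)+O_P\bigl((\log n)^{-1}\bigr)$.

*Proof.*

1. Since $g'(x)\ne0$, the quotient in (12) is smooth near the limit point in (14). Its value there is
$$\frac{2\sigma^2+\sqrt{4\sigma^4+4\sigma^4g'(x)^2}}{-2\sigma^2g'(x)}=-\frac{1+\sqrt{1+g'(x)^2}}{g'(x)}.$$
2. The slope is therefore $O_P(1)$. Insert (13) into (12). ∎

## 4. Auxiliary results

**Lemma.** *Under (1)–(9), the relations (13) and (14) hold.*

*Proof.* Put $u_i=x_i-x$ and $v_i=y_i-g(x)$. For integers $j,l\ge0$ with $j+l\le2$, let

$$S_{jl}=\frac1n\sum_{i=1}^nW(u_i)\,u_i^jv_i^l.$$

1. *Reduction to expectations.* By (7), (9) and (10), there is an $\eta>0$ such that
$$\sup|W|=O\bigl(h^{-1}e^{\sigma^2b^2/(2h^2)}\bigr)=O\bigl(h^{-1}n^{\sigma^2b^2/(2C^2)}\bigr)=O(n^{1/2-\eta}).$$
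The summands are independent, and $u_i,v_i$ have uniformly bounded fourth moments. Hence $\operatorname{Var}S_{jl}=O(n^{-2\eta})$, and Chebyshev's inequality gives
$$S_{jl}=ES_{jl}+O_P(n^{-\eta}).\tag{15}$$
Now condition on $\xi_i-x=t$, which is uniform on $I=[-x,1-x]$. Given this value, $u_i$ and $v_i$ are independent. Writing $\varphi$ for the $N(0,\sigma^2)$ density, we get
$$ES_{jl}=\int_Ik_jf_l,\qquad k_j(t)=\int W(u)\,u^j\varphi(u-t)\,du,\tag{16}$$
where $f_0=1$, $f_1(t)=g(x+t)-g(x)$ and $f_2=f_1^2+\sigma^2$.

2. *The recursion.* We have $\int e^{-\mathrm isu}\varphi(u-t)\,du=e^{-\mathrm ist-\sigma^2s^2/2}$, so (10) and Fourier inversion give $k_0$. Since $W$ is bounded, $k_j$ may be differentiated under the integral sign, where $\sigma^2\partial_t\varphi(u-t)=(u-t)\varphi(u-t)$. Thus
$$k_0(t)=h^{-1}K(t/h),\qquad k_{j+1}=t\,k_j+\sigma^2k_j'.\tag{17}$$
The endpoints of $I$ are fixed and nonzero. By (8), $k_0$ and $k_0'$ are $O(h^2)$ there, and hence so is $k_1$. Integration by parts therefore gives, for $j=0,1$ and any fixed $f\in C^1(I)$,
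$$\int_Ik_{j+1}f=\int_Ik_j\,Af+O(h^2),\qquad\text{where } Af=tf-\sigma^2f'.\tag{18}$$

3. *Evaluation at zero.* Let $f$ have a Lipschitz derivative on $I$, and extend it by zero outside $I$. There is a constant $c$ such that
$$|f(t)-f(0)-f'(0)t|\le ct^2\qquad\text{for all real }t.$$
On $I$ this is Taylor's formula, and outside $I$ it holds because $|t|\ge\min(x,1-x)$. Since $\int k_0=1$ and $\int tk_0=0$, it follows from (8) that
$$\Bigl|\int_Ik_0f-f(0)\Bigr|\le ch^2\int u^2|K(u)|\,du=O(h^2).\tag{19}$$

4. *Conclusion.* In (16), apply (18) $j$ times and then (19). Together with (15) this gives
$$S_{jl}=(A^jf_l)(0)+O_P(h^2).\tag{20}$$
The functions $A^jf_l$ are listed below. By (5), each has the Lipschitz derivative that (19) requires.

| $(j,l)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(2,0)$ | $(1,1)$ | $(0,2)$ |
|---|---|---|---|---|---|---|
| $A^jf_l$ | $1$ | $t$ | $f_1$ | $t^2-\sigma^2$ | $tf_1-\sigma^2f_1'$ | $f_1^2+\sigma^2$ |
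| value at $0$ | $1$ | $0$ | $0$ | $-\sigma^2$ | $-\sigma^2g'(x)$ | $\sigma^2$ |

By the first column, the weighted moments $\sum_iw_i^*u_i^jv_i^l=S_{jl}/S_{00}$ also have the expansion (20). The next two columns give (13). Centring changes the second moments by products of first moments, which are $O_P(h^4)$. So the last three columns give (14). ∎

This completes the proof of both theorems. The two examples below serve only to justify the hypotheses of Theorem 2.

**Example 1.** *Under (1)–(9) with $g'(x)=0$, it can happen that $|\widehat g_{tls}(x)|\to\infty$ in probability.*

Take $g=0$, $x=1/4$, $\sigma=1/16$, normal $\varepsilon_i$, and
$$K(u)=\frac{96}{\pi}\,\frac{\sin^4(u/4)}{u^4}.$$
This is the kernel $K_3$ of [8], and it satisfies (6)–(8) with $b=1$.

Given the $x_i$, the variable $m_{xy}^*=\sum_iw_i^*(x_i-\overline x^*)\varepsilon_i$ is normal, and it is nondegenerate when $m_{xx}^*\ne0$. By (14), the quotient in (12) is therefore defined with probability tending to one, and its numerator tends to $4\sigma^2$ in probability. Since $ES_{01}=ES_{11}=0$, (15) gives $m_{xy}^*=O_P(n^{-\eta})$. Hence $h^3|\widehat\beta_{1,tls}|\to\infty$ in probability.

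On the other hand, $k_0$ is even and nonnegative, so (16) and (17) give
$$ES_{10}=\int_{1/4}^{3/4}tk_0(t)\,dt+\sigma^2\bigl(k_0(\tfrac34)-k_0(\tfrac14)\bigr)\ \ge\ \frac{96h^3}{\pi}\Bigl(\int_{1/4}^{3/4}t^{-3}\sin^4\frac{t}{4h}\,dt-1\Bigr).$$
By the Riemann–Lebesgue lemma, the last integral tends to $\frac38\int_{1/4}^{3/4}t^{-3}dt=\frac83$. By (15), $\overline x^*-x=S_{10}/S_{00}\ge h^3$ with probability tending to one. Since $\overline y^*\to0$ in probability, the claim follows from (12).

**Example 2.** *If only (4) is dropped from Theorem 2, then $\widehat g_{tls}(x)$ can be inconsistent.*

Take $g(\xi)=\xi$, and let the $\xi_i$ have density $2\xi$ on $[0,1]$. The proof of (20) applies with $f_l$ replaced by the polynomial $2(x+t)f_l(t)$. All six sums therefore converge in probability, and in particular
$$(S_{00},\,S_{10},\,S_{01},\,S_{11})\to(2x,\,-2\sigma^2,\,0,\,-2x\sigma^2).$$
Thus $\overline y^*\to g(x)$, $\overline x^*-x\to-\sigma^2/x$ and $m_{xy}^*\to-\sigma^2$. The quotient in (12) is continuous and nonzero wherever $m_{xy}^*\neq0$, so $\widehat\beta_{1,tls}$ tends to some $\beta\ne0$. Consequently $\widehat g_{tls}(x)\to g(x)+\beta\sigma^2/x\ne g(x)$ in probability.
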